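# NECESSARY AND SUFFICIENT LEVEL SET CONDITIONS FOR GLOBAL MINIMA OF CONTINUOUS FUNCTIONS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global minimizers of a continuous function on a connected, locally closed subset of a finite dimensional Riemannian manifold are characterized by first order conditions on a single level set. Convexity, completeness and Lipschitz continuity are not assumed. This strengthens a sufficient condition of Hosseini for locally Lipschitz functions on closed convex sets. For Clarke regular sets, under a nondegeneracy assumption, it is shown to be enough to test directions which generate the tangent cone. Finally, for closed convex sets in $\mathbb R^n$ and points which are not global maximizers, all sufficient level set conditions based on the tangent cone, a lower bound for the Dini derivative and an upper bound for the set of limiting supergradients from below are determined.

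*Key words and phrases.* Riemannian manifolds, global optimality, level set, Dini derivative, Clarke subdifferential.

## 1. Introduction

First order information at one point cannot decide whether that point is a global minimizer of a nonconvex function. The situation changes if such information is available at all points where the function takes the same value. Conditions of this type go back to the work of Strekalovsky on convex maximization; see [17]. Hiriart-Urruty and Ledyaev [10] characterized in this way the maxima of tangentially convex functions on convex sets. Further results for convex and piecewise convex maximization are given in [6, 18], and locally Lipschitz functions on linear spaces are treated in [7, 9].

Many problems in applications are posed on manifolds [1], where the basic notions of nonsmooth analysis are also available [12]. The result closest to ours is due to Hosseini [11, Theorem 3.3]. Let $f$ be locally Lipschitz on a complete Riemannian manifold, and let $C$ be closed and convex. Then $z\in C$ minimizes $f$ on $C$ provided that

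$$\partial f(y)\cap N_C(y)=\emptyset\quad\text{and}\quad-\partial f(y)\subset N_C(y)\qquad\text{for all }y\in C\text{ with }f(y)=f(z).\tag{1}$$

Here $\partial f$ and $N_C$ are the Clarke subdifferential and normal cone. Condition (1) is not necessary, and it can never hold for an unconstrained problem. On nonconvex connected sets it is not sufficient either (Example 3.7).

Our main result, Theorem 3.3, is a necessary and sufficient condition for a continuous function on an arbitrary connected, locally closed subset of a finite dimensional Riemannian manifold. It has three consequences.

First, for locally Lipschitz functions on such sets, the qualification in (1) is needed only for the smaller limiting normal cone. Under this qualification, $z$ is a global minimizer exactly when the Clarke derivative is nonnegative on the contingent cone at every point of the level set (Theorem 3.5).

Second, suppose that at the points of the level set $C$ is Clarke regular and zero is not a limit of supergradients from lower levels. Then only directions generating the tangent cone have to be tested. Without constraints, $n+1$ directions per point suffice in dimension $n$ (Theorem 3.8).

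Third, for closed convex sets and points which are not global maximizers, we obtain a criterion (Theorem 3.9) which, already in $\mathbb R^n$, is the weakest one based on the same first order estimates (Theorem 3.10).

The proof in [11] joins a better feasible point to the level set by a geodesic in $C$. Such geodesics need not exist in our setting. We instead use Baire's theorem to select a point on the boundary of the strict sublevel set, and we describe the first order behavior of $f$ there.

Two of our tools adapt known ideas. Lemma 2.9 is a functional form of the theorem of Choquet and Shi on the generic equality of contingent and paratingent cones [4, 16]; see also [2]. Lemma 3.1 refines the estimate of the error bound modulus by the outer limiting subdifferential [8, 13]; see also [14]. That estimate controls the norm of a subgradient, whereas we also need its direction. Our arguments use local compactness, and we make no claim about infinite dimensional spaces.

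## 2. Preliminaries

Let $M$ be a Riemannian manifold of dimension $n$, complete or not. Let $C\subset M$ be nonempty and locally closed, so that each of its points has a compact neighborhood in $C$, and let $f:C\to\mathbb R$ be continuous. We write $\mathbb B$ for the closed unit ball of a Euclidean space and $d_S$ for the distance from a set $S$. The notation $t_k\downarrow0$ means $t_k>0$ and $t_k\to0$. A set is convex if any two of its points are joined by a unique minimal geodesic of $M$, and this geodesic lies in the set.

For a locally Lipschitz function $\ell$ on $M$, the Clarke subdifferential $\partial\ell(y)\subset T_yM$ is the nonempty compact convex set whose support function is the Clarke derivative $\ell^\circ(y;\cdot)$; see [5, 12].

**Definition 2.1 (Tangent and normal cones).** *Let $y\in C$. The contingent cone $K_C(y)$ consists of the limits of $\exp_y^{-1}(x_k)/t_k$, where $x_k\in C$, $x_k\to y$ and $t_k\downarrow0$. The Clarke tangent cone $T_C(y)$ consists of the vectors $w$ such that, in a chart, $d_C(x+tw)/t\to0$ as $x\to y$ in $C$ and $t\downarrow0$. Its negative polar is the Clarke normal cone $N_C(y)$. The limiting normal cone $N_C^L(y)$ consists of the limits of vectors in the negative polars of $K_C(x_k)$, where $x_k\to y$ in $C$. The set $C$ is regular at $y$ if $T_C(y)=K_C(y)$.*

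The cone $T_C(y)$ is closed, convex and contained in $K_C(y)$. Moreover $N_C^L(y)\subset N_C(y)$, with equality at regular points [15, 6.26–6.29].

**Remark 2.2.** Embedded submanifolds are regular at every point, and so are closed convex sets. Indeed, let $C$ be convex and let $c\in C$ be close to $y$. For $x\in C$ near $y$, the points $\exp_x(t\exp_x^{-1}c)$, $0\le t\le1$, lie in $C$ and depend smoothly on $(x,t)$. Hence $\exp_y^{-1}c\in T_C(y)$, which gives $K_C(y)\subset T_C(y)$.

**Definition 2.3 (Lower Dini derivative).** *Extend $f$ by $+\infty$ outside $C$. For $y\in C$ and $w\in T_yM$, put*

$$f^-(y;w)=\liminf_{t\downarrow0,\ w'\to w}\frac{f(\exp_y(tw'))-f(y)}{t}.$$

This function of $w$ is lower semicontinuous, positively homogeneous and equal to $+\infty$ outside $K_C(y)$. If $f$ is the restriction of a locally Lipschitz function, denoted by the same letter, then

$$\min_{\xi\in\partial f(y)}\langle\xi,w\rangle\le f^-(y;w)\le f^\circ(y;w)\qquad\text{for }w\in K_C(y).\tag{2}$$

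**Definition 2.4 (Supergradients).** *A vector $\xi\in T_xM$ is a supergradient of $f$ at $x\in C$ if*

$$f(x')\le f(x)+\langle\xi,\exp_x^{-1}x'\rangle+o(d(x,x'))\qquad\text{as }x'\to x\text{ in }C.$$

*The set $\partial^+f(y)$ consists of the limits of supergradients at points $x_k\in C$ with $x_k\to y$. Requiring in addition that $f(x_k)<f(y)$, we obtain the set $\partial^<f(y)$ of limiting supergradients from below.*

The set $\partial^<f(y)$ is closed and may be empty. Its negative is the outer limiting subdifferential [8, 13] of the function equal to $-f$ on $C$ and to $+\infty$ elsewhere.

**Remark 2.5.** Under a change of chart, the directions above transform as vectors, while normals and supergradients transform as covectors. In normal coordinates at $y$, the metric at $y$ is the Euclidean one. All these objects at $y$ can therefore be computed in such coordinates as if $M$ were $\mathbb R^n$.

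We use the following calculus rules. The last two assertions of (a) are special cases of the first.

**Lemma 2.6.** [15, 8.53, 9.61, 10.10]

(a) *If $\ell$ is Lipschitz near $x\in C$, then $\partial^+(f+\ell|_C)(x)\subset\partial^+f(x)+\partial\ell(x)$. In particular, $\partial^+(\ell|_C)(x)\subset\partial\ell(x)-N_C^L(x)$. If $x$ is a local maximizer of $f+\ell$ on $C$, then $0\in\partial^+f(x)+\partial\ell(x)$.*

(b) *If $S\subset\mathbb R^n$ is nonempty and closed and $x\notin S$, then $\partial d_S(x)$ is the convex hull of the vectors $(x-b)/|x-b|$, where $b$ ranges over the points of $S$ nearest to $x$.*

The next lemma is a standard viability argument; compare [2].

**Lemma 2.7.** *Let $M=\mathbb R^n$, $y\in C$ and $w\in T_C(y)$. Let $a_k\to y$ in $C$ and $t_k\downarrow0$. Then there are $\varepsilon_k\to0$ and, for large $k$, continuous curves $\gamma_k:[0,t_k]\to C$ such that*

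$$|\gamma_k(t)-a_k-tw|\le\varepsilon_kt\qquad\text{for }0\le t\le t_k.$$

*Proof.* Assume $y=0$ and fix $\varepsilon\in(0,1)$. Choose $\rho>0$ such that $C\cap\rho\mathbb B$ is compact and $d_C(x+hw)<\varepsilon h$ for $x\in C\cap\rho\mathbb B$ and $0<h\le\rho$. Let $k$ be so large that $|a_k|+t_k(|w|+1)\le\rho$.

For $m\in\mathbb N$ and $h=t_k/m$, we can choose successively points $x_0=a_k,x_1,\dots,x_m$ of $C\cap\rho\mathbb B$ with $|x_{i+1}-x_i-hw|\le\varepsilon h$. The polygonal curve taking the value $x_i$ at time $ih$ is Lipschitz of rank $|w|+1$ and satisfies the required inequality with $\varepsilon$. By the Arzelà–Ascoli theorem, a subsequence of these curves converges uniformly as $m\to\infty$. The limit lies in $C\cap\rho\mathbb B$ and satisfies the same inequality. It remains to let $\varepsilon$ tend to zero sufficiently slowly with $k$. □

For $\alpha\in\mathbb R$, put

$$U=\{x\in C:f(x)<\alpha\},\qquad\Gamma=(C\cap\operatorname{cl}U)\setminus U.\tag{3}$$

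Thus $U$ is open in $C$, the set $\Gamma$ is its boundary in $C$, and $f=\alpha$ on $\Gamma$. A curve in $C$ which starts in $U$ and avoids $\Gamma$ stays in $U$.

**Definition 2.8 (Typical point).** *A point $y\in\Gamma$ is typical if, in a chart around $y$,*

$$f^-(y;w)\le\liminf_{k\to\infty}\frac{f(x_k)-\alpha}{t_k}\tag{4}$$

*whenever $x_k\in C$, $b_k\in\Gamma$, $b_k\to y$, $t_k\downarrow0$ and $(x_k-b_k)/t_k\to w$.*

Since transition maps are continuously differentiable, the choice of chart is irrelevant.

**Lemma 2.9.** *The typical points are dense in $\Gamma$.*

*Proof.* We may work in one chart, so that $C\subset\mathbb R^n$. Let $D$ belong to a countable base of open sets of $\mathbb R^n$, and let $r\in\mathbb Q$ and $j\in\mathbb N$. Denote by $G(D,r,j)$ the set of $b\in\Gamma$ for which there are $x\in C$ and $t\in(0,1/j)$ with

$$(x-b)/t\in D,\qquad f(x)-\alpha<rt.$$

This set is open in $\Gamma$, so its boundary in $\Gamma$ is nowhere dense. Since $\Gamma$ is locally compact, Baire's theorem shows that the points lying in none of these countably many boundaries are dense in $\Gamma$.

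Let $y$ be such a point, take sequences as in Definition 2.8, and let $r\in\mathbb Q$ exceed the right side of (4). For every $D\ni w$ and every $j$, we have $b_k\in G(D,r,j)$ for infinitely many $k$. Hence $y$ lies in the closure of $G(D,r,j)$, and therefore in $G(D,r,j)$ itself. Shrinking $D$ to $w$ and letting $j\to\infty$, we get $f^-(y;w)\le r$. This proves (4). □

The last tool describes the structure of convex sets.

**Theorem 2.10.** [3, Theorem 1.6] *A nonempty closed convex subset $C$ of a Riemannian manifold is the closure of its relative interior $\operatorname{ri}C$, which is a connected, embedded, totally geodesic submanifold and is open in $C$.*

## 3. Main results

We consider the problem

$$\min f(x)\quad\text{subject to }x\in C.\tag{5}$$

For a given point $z\in C$, we put $\alpha=f(z)$ and $L=\{y\in C:f(y)=\alpha\}$, and we define $U$ and $\Gamma$ by (3).

We first show how to produce elements of $\partial^<f(y)$ for $y\in\Gamma$. Use normal coordinates at $y$, so that $y=0$. Fix $\rho>0$ such that $\rho\mathbb B$ lies in the chart and $C\cap\rho\mathbb B$ is compact, and put $\Gamma_0=\Gamma\cap\rho\mathbb B$. For a compact convex set $Q\subset\mathbb R^n$ with $0\in\operatorname{int}Q$, define

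$$p(w)=\max_{\eta\in Q}\langle\eta,w\rangle,\qquad\delta(x)=\min_{b\in\Gamma_0}p(x-b),\qquad\tau=\liminf_{x\to0,\ x\in U}\frac{\alpha-f(x)}{\delta(x)}.\tag{6}$$

There are $c_1,c_2>0$ with $c_1|w|\le p(w)\le c_2|w|$. Thus $\delta>0$ on $U$ and $\tau\in[0,\infty]$. Since $\delta(x+w)\le\delta(x)+p(w)$, the function $\delta$ is Lipschitz and $\partial\delta(x)\subset Q$.

**Lemma 3.1.** *If $\tau<\infty$, then there are $x_k\in U$ and $\eta_k\in\partial\delta(x_k)$ such that $x_k\to0$, $\eta_k\to\eta\in Q$ and $-\tau\eta\in\partial^<f(0)$.*

*Proof.* Choose $u_k\to0$ in $U$ along which the lower limit in (6) is attained. Put

$$r_k=d_{\Gamma_0}(u_k)\in(0,|u_k|],\qquad S_k=U\cap\left(u_k+\tfrac12r_k\mathbb B\right),\qquad\psi=f-\alpha+\tau\delta.$$

For large $k$, the ball defining $S_k$ lies in $\rho\mathbb B$ and misses $\Gamma$, so $S_k$ is compact. On $S_k$ we have $\delta\le2c_2r_k$. By the definition of $\tau$ and the choice of $u_k$, there are therefore $\varepsilon_k\downarrow0$ such that

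$$\psi(u_k)\ge-\varepsilon_kr_k,\qquad\psi\le\varepsilon_kr_k\ \text{ on }S_k.$$

Let $x_k$ maximize $\psi(x)-8\varepsilon_k|x-u_k|$ on $S_k$. Then

$$8\varepsilon_k|x_k-u_k|\le\psi(x_k)-\psi(u_k)\le2\varepsilon_kr_k,$$

so $|x_k-u_k|\le r_k/4$. As $U$ is open in $C$, the point $x_k$ is a local maximizer of the same function on $C$. Lemma 2.6(a) gives $\xi_k\in\partial^+f(x_k)$ and $\eta_k\in\partial\delta(x_k)$ with $|\xi_k+\tau\eta_k|\le8\varepsilon_k$.

Along a subsequence, $\eta_k\to\eta\in Q$, and hence $\xi_k\to-\tau\eta$. Each $\xi_k$ is a limit of supergradients at points of $U$ tending to $x_k$. A diagonal choice yields $-\tau\eta\in\partial^<f(0)$. □

On regular sets, the obstruction to global minimality is a point at which a single limiting supergradient bounds the Dini derivative in a whole half-space of tangent directions. We agree that $\infty\cdot s=\infty$ for $s>0$.

**Definition 3.2 (Ramp point).** *Let $C$ be regular at $y$. We call $y$ a ramp point of $f$ if there are a unit vector $v\in T_C(y)$ and $\lambda\in[0,\infty]$ such that*

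(R1) *$f^-(y;w)\le-\lambda\langle v,w\rangle$ for all $w\in T_C(y)$ with $\langle v,w\rangle>0$;*

(R2) *either $\lambda=\infty$, or $-\lambda v\in\partial^<f(y)$;*

(R3) *$T_C(y)$ is a linear subspace, or $f^-(y;w)\le0$ for all $w\in T_C(y)$.*

**Theorem 3.3 (Necessary and sufficient condition for a global minimum).** *Let $C$ be a connected, locally closed subset of a Riemannian manifold $M$, let $f:C\to\mathbb R$ be continuous, and let $z\in C$. Then $z$ is a global solution of (5) if and only if every $y\in L$ satisfies at least one of the following conditions.*

(A) *There is a compact convex set $P\subset T_yM$ with $0\in P$ such that*

$$P\cap\partial^<f(y)=\emptyset\qquad\text{and}\qquad f^-(y;w)\ge\min_{\xi\in P}\langle\xi,w\rangle\quad\text{for all }w\in K_C(y).$$

(B) *The set $C$ is regular at $y$, and $y$ is not a ramp point of $f$.*

*If $z$ is a global solution, then (A) holds at every point of $L$, and (B) holds at every point of $L$ where $C$ is regular. Otherwise $\Gamma$ is a nonempty subset of $L$, and both conditions fail on a dense subset of $\Gamma$.*

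*Proof.* Let $z$ be a global solution and $y\in L$. Then $f^-(y;\cdot)\ge0$ and $\partial^<f(y)=\emptyset$. Thus (A) holds with $P=\{0\}$, and (R1) and (R2) cannot hold together.

Suppose now that $z$ is not a global solution. Then $U$ is nonempty, open in $C$ and different from $C$. Connectedness gives $\Gamma\ne\emptyset$. By Lemma 2.9, it suffices to prove that (A) and (B) fail at each typical point $y\in\Gamma$. We use normal coordinates with $y=0$.

*Step 1: condition (A) fails.* Assume that $P$ is as in (A). Choose $\varepsilon>0$ such that $P+\varepsilon\mathbb B$ misses the closed set $\partial^<f(0)$, and take $Q=-P+\varepsilon\mathbb B$ in (6). If $\tau\le1$, Lemma 3.1 gives an element of $\partial^<f(0)$ in $-\tau Q\subset-Q=P+\varepsilon\mathbb B$, which is impossible. Hence $\tau>1$.

Take $u_k\to0$ in $U$ and $b_k\in\Gamma_0$ with $\delta(u_k)=p(u_k-b_k)$. Since $\delta(u_k)\le p(u_k)$, we have $t_k:=|u_k-b_k|\downarrow0$ and $b_k\to0$. We may assume that $(u_k-b_k)/t_k$ tends to a unit vector $w$. For large $k$, we have $f(u_k)-\alpha\le-p(u_k-b_k)$. Therefore (4) gives

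$$f^-(0;w)\le-p(w)=\min_{\xi\in P}\langle\xi,w\rangle-\varepsilon.$$

In particular $w\in K_C(0)$, and (A) is contradicted.

In the remaining steps we assume that $C$ is regular at $0$ and prove that $0$ is a ramp point. Put $T=T_C(0)=K_C(0)$. We now take $Q=\mathbb B$ in (6), so that $\delta=d_{\Gamma_0}$. Let $V$ be the set of all limits

$$v=\lim_{k\to\infty}\frac{u_k-b_k}{t_k},\qquad u_k\in U,\quad u_k\to0,\quad b_k\in\Gamma_0,\quad t_k=|u_k-b_k|=\delta(u_k).\tag{7}$$

This is a nonempty set of unit vectors. By (4), $f^-(0;v)\le0$ for $v\in V$, so $V\subset T$.

*Step 2: directions leading into $U$.* Fix $v\in V$ and sequences as in (7). Consider the closed set

$$R=\{w\in\mathbb R^n:d_U(b_k+t_kw)/t_k\to0\}.$$

We claim that

$$R\supset\{w\in T:|w-v|<1\},\qquad\text{and}\qquad R\supset T\ \text{ if }T\text{ is not a subspace}.\tag{8}$$

First let $T$ be a subspace, and let $w\in T$ satisfy $|w-v|<1$. Apply Lemma 2.7 with initial points $u_k$ and direction $w-v\in T$. For large $k$,

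$$|\gamma_k(t)-u_k|\le(|w-v|+\varepsilon_k)t_k<t_k=d_{\Gamma_0}(u_k)\qquad\text{for }0\le t\le t_k.$$

Thus $\gamma_k$ avoids $\Gamma$ and stays in $U$. Since $(\gamma_k(t_k)-b_k)/t_k\to w$, we get $w\in R$.

Next suppose that $T$ is not a subspace, and let $w\in T\setminus(-T)$. Choose $a_k\in U$ with $|a_k-b_k|\le t_k/k$, and apply Lemma 2.7 with initial points $a_k$ and direction $w$. Suppose that, for infinitely many $k$, there is $s_k\in(0,t_k]$ with $\gamma_k(s_k)\in\Gamma$. Along these indices,

$$\gamma_k(s_k)\to0,\qquad\frac{a_k-\gamma_k(s_k)}{s_k}\to-w.$$

Then (4) gives $f^-(0;-w)\le0$, so $-w\in T$, contrary to the choice of $w$. Consequently $\gamma_k$ stays in $U$ for large $k$, and $w\in R$.

The set $T\setminus(-T)$ is dense in $T$. Indeed, it contains some $w_0$, and then it contains $w+sw_0$ for all $w\in T$ and $s>0$. Since $R$ is closed, (8) follows.

For each $w\in R$ there are $x_k\in U$ with $(x_k-b_k)/t_k\to w$. Hence $f^-(0;w)\le0$ by (4). Together with (8), this proves (R3).

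*Step 3: an estimate on a half-space.* Let $w\in T$ satisfy $|w-v|<1$, and take $x_k\in U$ with $(x_k-b_k)/t_k\to w$. Since $\delta(x_k)\ge t_k-|x_k-u_k|$, we have

$$\liminf_{k\to\infty}\frac{\delta(x_k)}{t_k}\ge1-|w-v|>0.$$

By (4) and the definition of $\tau$, it follows that $f^-(0;w)\le-\tau(1-|w-v|)$.

Now let $w$ be any vector of $T$ with $\langle v,w\rangle>0$. The last inequality applies to $sw$ for small $s>0$, and $(1-|sw-v|)/s\to\langle v,w\rangle$ as $s\downarrow0$. By homogeneity,

$$f^-(0;w)\le-\tau\langle v,w\rangle\qquad\text{whenever }v\in V,\ w\in T,\ \langle v,w\rangle>0.\tag{9}$$

*Step 4: choice of $v$ and $\lambda$.* If $\tau=\infty$, then (R1) and (R2) hold with $\lambda=\infty$ and any $v\in V$.

Let $\tau<\infty$, and take $\eta$ from Lemma 3.1, so that $-\tau\eta\in\partial^<f(0)$. By Lemma 2.6(b), Carathéodory's theorem and passage to a subsequence, $\eta$ is a convex combination of vectors $v_0,\dots,v_n\in V$. In particular $\eta\in T$.

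If $\eta=0$, then (R1) and (R2) hold with $\lambda=0$ and any $v\in V$. Otherwise put $v=\eta/|\eta|$ and $\lambda=\tau|\eta|$, which gives (R2). If $w\in T$ and $\langle v,w\rangle>0$, then $\langle v_i,w\rangle\ge\langle\eta,w\rangle>0$ for some $i$. By (9),

$$f^-(0;w)\le-\tau\langle v_i,w\rangle\le-\tau\langle\eta,w\rangle=-\lambda\langle v,w\rangle.$$

This is (R1). Thus $0$ is a ramp point, and (B) fails. □

**Example 3.4.** Conditions (A) and (B) at one point do not imply local minimality. For $f(x)=|x_1|-x_2^2$ on $\mathbb R^2$, we have $f^-(0;w)=|w_1|$ and $\partial^<f(0)=\{(\pm1,0)\}$. Both conditions hold at the origin, which is not a local minimizer.

Connectedness cannot be omitted, as locally constant functions show. Nor can continuity be replaced by lower or upper semicontinuity. On $\mathbb R$, take $z=0$, $f(x)=|x|$ for $x<1$, $f(x)=-1$ for $x>1$, and $f(1)=-1$ or $f(1)=1$.

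We turn to locally Lipschitz functions. Here $\partial f$ and $f^\circ$ refer to the function on $M$, while $f^-$ and $\partial^<f$ refer to its restriction to $C$.

**Theorem 3.5 (Global minima of locally Lipschitz functions).** *Let $f:M\to\mathbb R$ be locally Lipschitz, let $C\subset M$ be connected and locally closed, and let $z\in C$. Assume that*

$$\partial f(y)\cap N_C^L(y)=\emptyset\qquad\text{for all }y\in L.\tag{10}$$

*Then the following are equivalent:*

(i) *$z$ is a global solution of (5);*

(ii) *$f^\circ(y;w)\ge0$ for all $y\in L$ and $w\in K_C(y)$.*

*If $C$ is regular at every point of $L$, they are also equivalent to each of the following:*

(iii) *$0\in\partial f(y)+N_C(y)$ for all $y\in L$;*

(iv) *there is no $y\in L$ at which $T_C(y)$ is a linear subspace.*

*Proof.* By (2), (i) implies (ii). Assume (ii) and fix $y\in L$. Choose $\varepsilon>0$ such that $\Sigma=\partial f(y)+\varepsilon\mathbb B$ misses the closed cone $N_C^L(y)$, and choose $\kappa>0$ with $\partial f(y)\subset\kappa\mathbb B$. The set

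$$P=\{-s\zeta:0\le s\le\kappa/\varepsilon,\ \zeta\in\Sigma\}$$

is compact and convex and contains $0$. For $w\in K_C(y)$, (ii) and (2) give

$$\min_{\xi\in P}\langle\xi,w\rangle\le-\frac\kappa\varepsilon\big(f^\circ(y;w)+\varepsilon|w|\big)\le-\kappa|w|\le f^-(y;w).$$

Suppose that some $-s\zeta\in P$ lies in $\partial^<f(y)$. By Lemma 2.6(a), $-s\zeta=\xi-\nu$ with $\xi\in\partial f(y)$ and $\nu\in N_C^L(y)$. Then

$$\frac{\nu}{1+s}=\frac{\xi+s\zeta}{1+s}\in\Sigma\cap N_C^L(y),$$

which is impossible. Hence (A) holds, and Theorem 3.3 gives (i).

Now let $C$ be regular at every point of $L$, so that $N_C^L(y)=N_C(y)$ for $y\in L$. If (iii) fails at $y$, separating $-\partial f(y)$ from $N_C(y)$ gives $w\in T_C(y)$ with $f^\circ(y;w)<0$. Thus (ii) implies (iii).

If $T_C(y)$ is a subspace, then $N_C(y)=-N_C(y)$, and (iii) contradicts (10). Thus (iii) implies (iv).

Finally, assume (iv) and let $y\in L$. Separating the sets in (10) gives $w\in T_C(y)$ with $\min_{\xi\in\partial f(y)}\langle\xi,w\rangle>0$. By (2), $f^-(y;w)>0$. Therefore (R3) fails and (B) holds, so Theorem 3.3 gives (i). □

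**Remark 3.6.** (a) Closed convex sets are connected and regular, and (1) implies (10) and (iii). Hence Theorem 3.5 contains [11, Theorem 3.3]. It also contains the sufficiency parts of [11, Theorems 3.4 and 3.5], which concern maximizing a convex or regular function $F$. Their hypotheses give, at each $y\in L$, a vector $w\in T_C(y)$ with $F^\circ(y;w)<0$, and this implies (10) for $f=-F$. For convex maximization in $\mathbb R^n$, a condition in the intersection form (iii) appears in the work of Tsevendorj [18].

(b) Theorem 3.5 yields a global multiplier rule. Let $C=\{x:g_i(x)\le0,\ h_j(x)=0\}$ be connected and defined by finitely many $C^1$ functions. Consider the relations

$$0\in r_0\partial f(y)+\sum_ir_i\operatorname{grad}g_i(y)+\sum_js_j\operatorname{grad}h_j(y),\qquad r_i\ge0,\quad r_ig_i(y)=0\quad(i\ge1).$$

Suppose that at no $y\in L$ do they have a nonzero solution $(r_0,r_i,s_j)$ with $r_0\le0$. The case $r_0=0$ is the Mangasarian–Fromovitz condition. By [15, Theorem 6.14], $C$ is then regular at $y$, and $N_C(y)$ consists of the above combinations of constraint gradients. The case $r_0=-1$ gives (10). Consequently, $z$ is a global minimizer if and only if the relations can be solved with $r_0=1$ at every $y\in L$.

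**Example 3.7.** Let $M=\mathbb R^2$ and $z=0$.

(a) Take $C=\{x_2\ge0\}$ and $f(x)=|x_1|+x_2$. Then $L=\{0\}$, $\partial f(0)=[-1,1]\times\{1\}$ and $N_C(0)=\{0\}\times(-\infty,0]$. Conditions (10) and (iii) hold, but the inclusion in (1) does not.

(b) Take the closed connected set $C=\{x_2\ge0\}\cup\{x_1=0\}$ and $f(x)=x_2$. Then $L$ is the first coordinate axis. We have $N_C(y)=\{0\}\times(-\infty,0]$ for $y\in L\setminus\{0\}$, and $N_C(0)=\mathbb R\times(-\infty,0]$. Thus (1), (iii) and (iv) hold, and (R3) fails at every point of $L$. Nevertheless $z$ is not a minimizer. Hence regularity cannot be dropped from (B) or from the second part of Theorem 3.5. Condition (ii) does fail, at $y=0$ with $w=(0,-1)$.

Since (R1) concerns a half-space of directions, few directions have to be examined.

**Theorem 3.8 (Reduction to generating directions).** *Let $C$ be connected and locally closed, let $f:C\to\mathbb R$ be continuous, and let $z\in C$. For every $y\in L$, assume that $C$ is regular at $y$ and $0\notin\partial^<f(y)$, and let $W_y$ be any set which generates $T_C(y)$ as a closed convex cone. Then $z$ is a global solution of (5) if and only if*

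$$f^-(y;w)\ge0\qquad\text{for all }y\in L\text{ and }w\in W_y.$$

*Proof.* Necessity is clear. If $z$ is not a global solution, Theorem 3.3 gives a ramp point $y\in L$, with corresponding $v$ and $\lambda$. By (R2), $\lambda>0$. Since $v$ is a nonzero element of $T_C(y)$, some $w\in W_y$ satisfies $\langle v,w\rangle>0$. Then (R1) gives $f^-(y;w)<0$. □

For $C=M$, one may take a basis $e_1,\dots,e_n$ of $T_yM$ together with $-e_1-\dots-e_n$, and the basis may depend on $y$ in an arbitrary way. The number $n+1$ cannot be lowered, because any $n$ vectors of $\mathbb R^n$ admit a nonzero linear function which is nonnegative on all of them.

At a single point this test does not even imply stationarity. For $f(x)=2|x_1-x_2|-x_1-x_2$, we have $0\notin\partial f(0)\supset\partial^<f(0)$ and $f^-(0;\pm e_i)\ge1$, while $f^-(0;(1,1))=-2$.

For convex sets, the relative boundary can be left out of the test when $z$ is not a global maximizer. This restriction is mild, since a global maximizer is a minimizer only if $f$ is constant on $C$.

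**Theorem 3.9 (Global minima on convex sets).** *Let $C\subset M$ be closed and convex, let $f:C\to\mathbb R$ be continuous, and let $z\in C$ satisfy $f(z)<\sup_Cf$. Then $z$ is a global solution of (5) if and only if $L\cap\operatorname{ri}C$ contains no ramp point of $f$.*

*Proof.* Necessity follows from Theorem 3.3. Suppose that $z$ is not a global solution. By Theorem 2.10, $f$ takes values both below and above $\alpha$ on the connected submanifold $\operatorname{ri}C$. Hence it takes the value $\alpha$ at some $z'\in\operatorname{ri}C$. Theorem 3.3, applied to $\operatorname{ri}C$ and $z'$, gives a ramp point of $f|_{\operatorname{ri}C}$ in $L$. As $\operatorname{ri}C$ is open in $C$, it is a ramp point of $f$. □

We conclude by showing that this criterion cannot be weakened without using further information about the problem.

A *datum* is a triple $(T,h,A)$, where $T\subset\mathbb R^n$ is a closed convex cone, $h:\mathbb R^n\to[-\infty,\infty]$ is lower semicontinuous, and $A\subset\mathbb R^n$. A point $y\in C\subset\mathbb R^n$ *obeys* the datum if

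$$T_C(y)=T,\qquad f^-(y;\cdot)\ge h,\qquad\partial^<f(y)\subset A.$$

A family $\mathcal F$ of data is *sufficient* if the implication

$$\text{every }y\in L\text{ obeys some member of }\mathcal F\quad\Longrightarrow\quad z\text{ is a global solution of (5)}\tag{11}$$

holds for all closed convex $C\subset\mathbb R^n$, all continuous $f:C\to\mathbb R$ and all $z\in C$ with $f(z)<\sup_Cf$.

We call $(T,h,A)$ a *ramp datum* if $T$ is a subspace and there are a unit vector $v\in T$ and $\lambda\in[0,\infty]$ such that

$$h(w)\le-\lambda\langle v,w\rangle\qquad\text{for }w\in T\text{ with }\langle v,w\rangle>0,\tag{12}$$

and either $\lambda=\infty$ or $-\lambda v+T^\perp\subset A$.

**Theorem 3.10 (Characterization of the sufficient families).** *A family of data is sufficient if and only if it contains no ramp datum. Moreover, in any problem as in (11), a ramp point in $\operatorname{ri}C$ obeys no member of a sufficient family. Thus every sufficient condition of the form (11) implies the condition of Theorem 3.9 at each point of $L$ separately.*

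*Proof.* Let $y\in\operatorname{ri}C$ be a ramp point. Near $y$, the set $C$ coincides with $y+T$, where $T=T_C(y)$ is a subspace. Hence $\partial^<f(y)+T^\perp=\partial^<f(y)$. By (R1) and (R2), every datum obeyed by $y$ is a ramp datum. In view of Theorem 3.9, a family without ramp data is therefore sufficient.

Conversely, let $\mathcal F$ contain a ramp datum $(T,h,A)$, with corresponding $v$ and $\lambda$. Take $C=T$, $z=0$ and $f(x)=\varphi(\langle v,x\rangle)$, where

$$\varphi(s)=\begin{cases}\sqrt{-s},&s\le0,\\-\lambda s-s^2,&s>0,\ \lambda<\infty,\\-\sqrt s,&s>0,\ \lambda=\infty.\end{cases}$$

Then $f$ is continuous, $z$ is neither a minimizer nor a maximizer, and $L=T\cap v^\perp$. We show that every $y\in L$ obeys $(T,h,A)$.

Clearly $T_C(y)=T$. At a point $x\in T$ with $s=\langle v,x\rangle>0$, the supergradients form the set $\varphi'(s)v+T^\perp$. Hence $\partial^<f(y)$ equals $-\lambda v+T^\perp$ if $\lambda<\infty$, and is empty if $\lambda=\infty$. In both cases it is contained in $A$.

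Put $H=\{w\in T:\langle v,w\rangle\ge0\}$. Outside $H$ we have $f^-(y;w)=+\infty$. On $H$ we have $f^-(y;w)=-\lambda\langle v,w\rangle$ if $\lambda<\infty$, and $f^-(y;w)=-\infty$ if $\lambda=\infty$. By (12) and the lower semicontinuity of $h$, it follows that $h\le f^-(y;\cdot)$. Thus (11) fails, and $\mathcal F$ is not sufficient.

The remaining assertions follow, since a ramp point in $\operatorname{ri}C$ obeys only ramp data. □
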